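# TWO-PLAYER GAMES IN WHICH EVERY MONOTONIC SELECTION DYNAMICS APPROXIMATES A PRESCRIBED MAP

Claude

*Autonomous unpublished manuscript*

We ask what long-run behavior a finite game can impose on all two-population monotonic selection dynamics at once. Given a continuous map of a cube into itself and a tolerance, we construct an open set of two-player games and an open set of initial states from which every such dynamics oscillates forever. Once per cycle, a linear statistic of the population is updated by the given map, up to the tolerance. Conversely, every orbit of the map is followed by some solution, within the tolerance and for all time. In particular, there is an open set of games in which all these dynamics are chaotic, in the sense that every binary itinerary occurs. Each game has a unique Nash equilibrium, which is strict and Pareto dominant, and whose strategies die out along these solutions.

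KEYWORDS: Chaos, evolution, monotonic selection, Nash equilibrium, robustness.

## 1. INTRODUCTION

AN EVOLUTIONARY MODEL OF A GAME can seldom specify how fast behavior changes. What it can defend is an ordinal hypothesis: strategies with higher payoffs grow at higher rates. This defines the *monotonic selection dynamics* (Nachbar (1990), Samuelson and Zhang (1992)), of which the replicator dynamics is one. A prediction deserves more confidence if it holds throughout such a class, and we then call it *robust*.

Ritzberger and Weibull (1995) found robust predictions of a simple form. A face of the mixed-strategy space is asymptotically stable in a sign-preserving selection dynamics exactly when its pure strategies are closed under better replies. Closure is also necessary in monotonic dynamics, and each such face contains an essential component of Nash equilibria. They showed, moreover, that closed sets in the relative interior of a face fail their robustness test unless the whole face is stationary, and they asked what can be said for other sets. Later work has treated other learning rules and unions of faces (Boone and Mertikopoulos (2023), Biggar and Papadimitriou (2025), Abbadi, Laraki, and Mertikopoulos (2026)).

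The results on faces suggest that robustness might rescue the evolutionary defense of equilibrium. Particular dynamics may cycle or behave chaotically, but perhaps whatever is common to all of them is coarse, simple, and compatible with Nash equilibrium.

This paper shows that it need be none of these. Take any continuous map $f$ of a cube into itself and any $\eta>0$. We construct an open set of two-player games, an open set of initial states, and two linear statistics of the first population, a "clock" and a "reading." In every one of the games, and under every monotonic selection dynamics, the clock turns forever from these initial states, and each revolution applies $f$ to the reading with an error below $\eta$. Every orbit of $f$ is tracked within $\eta$, for all time, by some solution. Meanwhile the strategies of the unique Nash equilibrium become extinct, although that equilibrium is strict and is the best outcome for both players. The dynamics may be chosen after the game and may depend on the payoffs of both players. The games are large, and their size depends on $f$ and $\eta$.

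The closest earlier results have the opposite order of quantifiers. Hofbauer and Swinkels (1996; see Hofbauer and Sigmund (1998)) start from an adjustment rule that depends continuously on payoffs and find a game in which it cycles. For each single-population monotonic rule with that continuity property, Viossat (2008) finds an open set of games in which even the strategies used in correlated equilibrium can be eliminated. There, as in the theorem of Hart and Mas-Colell (2003) on uncoupled dynamics, the game depends on the rule. Milionis, Papadimitriou, Piliouras, and Spendlove (2023) do have one game in which no dynamics is globally Nash convergent. For exact equilibrium that game is degenerate, and their topological argument does not prescribe what solutions do.

Results on complex behavior, in turn, concern particular dynamics. Smale (1976) embeds arbitrary flows in competition equations by choosing the growth rates. Sato, Akiyama, and Farmer (2002) find chaos numerically in the replicator dynamics, and Andrade, Frongillo, and Piliouras (2021) show that this dynamics can approximate arbitrary systems. Here the game alone forces the prescribed behavior.

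The mechanism is a kind of friction. Under monotonic selection, a population whose members earn unequal payoffs cannot move without gaining payoff. Our games reward both players for choosing adjacent vertices of a ring of grids, joined at one place by $f$, and friction keeps the populations concentrated. A small reward for being ahead drives them around the ring. The gain available per revolution is bounded independently of the grid size, so the populations can stray only a bounded number of grid steps sideways. On a fine grid this error is small. The idea of tilting a ring of optima in a common-interest game comes from Hofbauer and Swinkels, and the extra strategy that makes the equilibrium unique follows Viossat.

Section 2 fixes notation, and Section 3 proves the friction estimates. Section 4 constructs and analyzes the games. The main theorem is in Section 5, examples in Section 6, and open questions in Section 7. Two technical lemmas are proved in the Appendix.

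## 2. NOTATION AND DEFINITIONS

### 2.1. *The Game*

A game $U=(U_1,U_2)$ is a pair of matrices with rows $a\in S_1$ and columns $b\in S_2$. A *state* is a pair of mixed strategies $\sigma=(x,y)\in\Delta=\Delta_1\times\Delta_2$. For a matrix $M$ and arbitrary vectors $x,y$ we write $M(x,y)=\sum x_ay_bM(a,b)$, and we identify pure strategies with unit vectors. The symbol $\|\cdot\|$ denotes the maximum norm of a matrix or of a point in $\mathbb R^d$. The symbol $|\cdot|$ denotes the $\ell^1$ norm of a vector of shares, with $|\sigma|=|x|+|y|$. Two games are *within* $\delta$ if corresponding payoffs differ by at most $\delta$.

The *dispersion* of payoffs in population 1 is

$$m_1(\sigma)=\sum_a x_a\,|U_1(a,y)-U_1(x,y)|.$$

Define $m_2$ likewise, and put $m=(m_1^2+m_2^2)^{1/2}$. If $\|U_i\|\le2$, then $m_i$ is Lipschitz in $\sigma$ with constant 6. Passing to a game within $\delta$ changes $m_i$ by at most $2\delta$. Neither bound involves the number of strategies.

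A *rest point* is a state with $m=0$. It is *regular* if two conditions hold. First, no unused strategy earns its population's average payoff. Second, the equations which make each player indifferent among her used strategies have no other solution in real vectors that sum to one and vanish outside the two supports.

A single matrix $M$ also stands for the *common-interest game* $(M,M)$, in which $M(\sigma)$ is the *value* of $\sigma$. Rest points $(x,y)$ and $(x',y')$ with the same supports satisfy $M(x,y)=M(x',y)=M(x',y')$. Hence the rest points of $M$ have only finitely many values.

LEMMA 1: (a) *For almost every matrix $M$, the rest points of $M$ are regular, finite in number, and have distinct values.*

(b) *A regular rest point of any game has a neighborhood, and a number $K$, such that every sufficiently close game has a rest point $\sigma^*$ with $|\sigma-\sigma^*|\le Km(\sigma)$ on that neighborhood. Here $m$ is computed in the nearby game.*

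PROOF: See Appendix.

### 2.2. *Dynamics*

A *monotonic selection dynamics* is a system

$$\dot x_a=r_a(\sigma)x_a,\qquad \dot y_b=r_b(\sigma)y_b$$

on $\Delta$, with Lipschitz continuous growth rates, such that $\sum_a x_ar_a=\sum_b y_br_b=0$ and

$$r_a(\sigma)<r_{a'}(\sigma)\iff U_1(a,y)<U_1(a',y),$$

and likewise for player 2. Below, "solution" always refers to such a dynamics. Its stationary states are the rest points, and the interior of $\Delta$ is invariant. We use one known result: if an interior solution converges, then its limit is a Nash equilibrium (Ritzberger and Weibull (1995, Proposition 1(b))).

Along a solution, define the *gain rates* and the *gain* by

$$g_1=U_1(\dot x,y),\quad g_2=U_2(x,\dot y),\quad g=g_1+g_2,\quad G(s,t)=\int_s^t g.$$

## 3. PAYOFF GAINS AND MOVEMENT

The first lemma is stated for player 1 and holds equally for player 2.

LEMMA 2: (a) *$m_1|\dot x|\le4g_1$.*

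(b) *Suppose that strategies with total share at least $1/2$ each earn at least $\beta>0$ more than every strategy in a set $X\subset S_1$. Then*

$$\sum_{a\in X}|\dot x_a|+|\dot x|\sum_{a\in X}x_a\le 10g_1/\beta .$$

PROOF: Write $u_a=U_1(a,y)$. By monotonicity there is a number $\nu$ with $r_a(u_a-\nu)\ge0$ for all $a$. Since $\sum\dot x_a=0$,

$$g_1=\sum_a|\dot x_a|\,|u_a-\nu|.\tag{1}$$

The positive parts of $r_a$ and $u_a-\nu$ are similarly ordered, and so are their negative parts. Each part of $r_a$ has mean $|\dot x|/2$ under $x$. Chebyshev's sum inequality, applied to the two parts separately, gives

$$g_1\ge\tfrac12|\dot x|\sum_a x_a|u_a-\nu|.\tag{2}$$

The last sum is at least $m_1/2$, which proves (a).

Under the hypothesis of (b), pair the mass in $X$ with an equal mass of the better strategies. This shows that the sum in (2) is at least $\beta\sum_Xx_a$, so $|\dot x|\sum_Xx_a\le2g_1/\beta$. If $u_a\le\nu-\beta/2$ throughout $X$, then (1) gives $\sum_X|\dot x_a|\le2g_1/\beta$. Otherwise half of the population earns at least $\nu+\beta/2$, and (2) gives $|\dot x|\le8g_1/\beta$. *Q.E.D.*

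In particular, $g>0$ except at rest points. A population with small dispersion can still move at almost no gain. The next lemma controls such movement by means of the other population.

LEMMA 3: *Let $\|U_1\|,\|U_2\|\le2$, and consider a nonstationary solution on $[s,t]$.*

(a) *Suppose $|\sigma-\sigma^*|\le Km$ on $[s,t]$, for some fixed $\sigma^*\in\Delta$ and $K\ge1$. If $\|E_1\|,\|E_2\|\le\delta$, then*

$$\Big|\int_s^t\big[E_1(\dot x,y)+E_2(x,\dot y)\big]\Big|\le22\delta+200\,\delta K^2G(s,t).$$

(b) *Suppose $m\ge\mu$ on $[s,t]$, where $0<\mu\le1$. Then (a) applies with $K=4/\mu$. If also $|x(t)-x(s)|\ge1$ and $|y(t)-y(s)|\ge1$, then $G(s,t)\ge\mu^2/400$.*

PROOF: The function $\chi=m_2^2/m^2$ is Lipschitz in time on $[s,t]$. Almost everywhere,

$$\dot\chi=2m_1m_2(m_1\dot m_2-m_2\dot m_1)/m^4,\qquad|\dot m_i|\le6(|\dot x|+|\dot y|).$$

By Lemma 2(a),

$$(1-\chi)|\dot x|\le4g_1/m,\qquad\chi|\dot y|\le4g_2/m,\qquad|\dot\chi|\le96\,g/m^2.\tag{3}$$

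(a) Put $E=E_1-E_2$, $\xi=x-x^*$, and $\upsilon=y-y^*$. The integrand equals

$$\frac{d}{dt}\big[E_2(x,y)+E(x,y^*)+\chi E(\xi,\upsilon)\big]+(1-\chi)E(\dot x,\upsilon)-\chi E(\xi,\dot y)-\dot\chi E(\xi,\upsilon).$$

The bracket is at most $11\delta$ in absolute value. By (3), the other terms together are at most $2\delta(4K+96K^2)g$ in absolute value.

(b) The first claim holds because $\Delta$ has diameter at most 4. If $G(s,t)<\mu^2/400$, then $\chi$ varies by less than $1/4$. So either $\chi\ge1/4$ throughout or $1-\chi\ge1/4$ throughout. By (3), one population then moves by at most $16G(s,t)/\mu<1$. *Q.E.D.*

It is familiar that a potential remains informative in nearby games (Candogan, Ozdaglar, and Parrilo (2013)). Lemma 3 gives a version in which the permitted perturbation is independent of the dynamics.

PROPOSITION 1: *Let $\|M\|\le1$, $\alpha<\beta$, and $\Omega\subset\Delta$. Suppose that in the game $M$ one has $m\ge\mu>0$ at all states of $\Omega$ with value in $[\alpha,\beta]$. There is a $\delta>0$, depending only on $\mu$ and $\beta-\alpha$, such that in games within $\delta$ of $M$ no solution passes from $M(\sigma)\ge\beta$ to $M(\sigma)\le\alpha$ while remaining in $\Omega$.*

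PROOF: We may assume $\mu\le1$. Write $U_i=M+E_i$. Such a passage contains a time interval on which $M(\sigma)$ stays in $[\alpha,\beta]$ and falls by $\beta-\alpha$. For small $\delta$, the dispersion in $U$ is at least $\mu/2$ there. Now

$$\frac{d}{dt}M(\sigma)=g-E_1(\dot x,y)-E_2(x,\dot y).$$

If $200\delta(8/\mu)^2\le1$, Lemma 3 limits the fall to $22\delta$. For small $\delta$ this is less than $\beta-\alpha$. *Q.E.D.*

## 4. LAYERED GAMES

In this section $f:[0,1]^d\to[0,1]^d$ is injective, both $f$ and its inverse are Lipschitz, and $\eta>0$ is fixed. The games depend on a grid size $N$. A *constant* may depend on $f$ and $\eta$, but not on $N$ or on the dynamics. The same convention applies to $O(\cdot)$.

### 4.1. *Construction*

Let $\Gamma=\{0,\dots,N\}^d$. For $p\in\Gamma$, let $F(p)$ be a point of $\Gamma$ nearest to $Nf(p/N)$. There is a positive integer constant $\Lambda$, at least the Lipschitz constant of $f$, with

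$$\|F(p)-F(q)\|\le\Lambda\|p-q\|,\qquad\|p-q\|\le\Lambda\big(\|F(p)-F(q)\|+1\big).\tag{4}$$

An *ordinary strategy* is a pair $(j,p)$, with *layer* $j\in\mathbb Z/100\mathbb Z$ and *position* $p\in\Gamma$. Player 1 owns the even layers and player 2 the odd ones. Each player has one further strategy $o$, to which we assign layer 0 and position 0. The layer and position of a strategy $a$ are written $j_a$ and $p_a$.

Make $(j,p)$ and $(j+1,q)$ *adjacent* when

$$\begin{cases}\|q-F(p)\|\le\Lambda&\text{if }j=50,\\ \|q-p\|\le\Lambda&\text{if }j=51,\\ \|q-p\|\le1&\text{otherwise.}\end{cases}\tag{5}$$

There are no other adjacencies. By (4), the degrees of this graph are bounded by a constant. Let the constant $n$ bound the number of vertices in any ball of radius 66. The *covering graph* is defined on pairs $(j,p)$ with $j\in\mathbb Z$, by reading (5) modulo 100.

Let $W(a,b)$ be 0 for adjacent strategies and 1 otherwise. Put $\theta=1/100$. The loss matrix $L$ agrees with $W$ on pairs of ordinary strategies, and for ordinary $a,b$,

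$$L(a,o)=L(o,b)=\theta,\qquad L(o,o)=-1.$$

Choose a constant $\lambda>0$ below $\theta/(100n)$ and below $\eta/(8\Lambda)$. Take it also below every positive value of a rest point of a zero-one matrix with at most $n$ rows and columns. Define

$$\Omega=\{\sigma:W(\sigma)\le\lambda\},\qquad\Omega_0=\{\sigma:W(\sigma)<\theta\lambda/4\}.$$

At a state in $\Omega$, call a strategy *central* if it is adjacent to more than half of the opposing population. We shall use three facts.

(C1) Noncentral strategies have total share at most $2\lambda$ in each population, and $x_o,y_o\le W(\sigma)$. This is Markov's inequality.

(C2) Two central strategies of one player have a common neighbor. By (C1), every central strategy has a central neighbor. Thus all central strategies are within distance 3 of one another.

(C3) In any game within $\theta/10$ of $-L$, a noncentral strategy of player 1 earns at least $\theta/2$ less than the population average. It also earns at least $\theta/2$ less than each $a$ with $W(a,y)\le\theta/10$, and these strategies have total share at least $1/2$. The same holds for player 2. Indeed, $L\le W$, whereas noncentral strategies have expected loss at least $\theta-2\lambda$.

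Let $\sigma^c$ be the state obtained by conditioning both populations on their central strategies. In the games covered by (C3),

$$|\sigma-\sigma^c|=O(m(\sigma)).\tag{6}$$

LEMMA 4: *There is a constant $\delta_1>0$ such that, in every game within $\delta_1$ of $-L$, every solution starting in $\Omega_0$ stays in $\Omega$.*

PROOF: On $\Omega$ we have $W\ge L\ge\theta W-2W^2\ge\theta W/2$. Before leaving $\Omega$, a solution must therefore cross the band $\theta\lambda/4\le L\le\theta\lambda/2$ from below. By Proposition 1, it suffices to show that the dispersion in the game $-L$ is bounded below on this band by a positive constant.

If it is not, there is a sequence of grid sizes, and of states in the band, with $m\to0$. By (6), the conditioned states also have dispersion tending to zero. They are states of the restrictions of $-W$ to central strategies. Along a subsequence these restrictions coincide up to relabeling, and the states converge. The limit is a rest point of a zero-one matrix with at most $n$ rows and columns, and its value lies in $[\theta\lambda/4,\theta\lambda/2]$. This contradicts the choice of $\lambda$. *Q.E.D.*

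We add three small terms to $-L$.

The first rewards being ahead. Fix a smooth, odd, 100-periodic function $h$ with $|h'|\le1$ and $h(u)=u$ for $|u|\le12$. Put $B(a,b)=h(j_a-j_b)$, so that $\|B\|\le25$.

The second rewards being close. For adjacent strategies, let $R(a,b)$ be the squared Euclidean length of the difference vector in (5). For other pairs, let $R(a,b)=0$.

The third breaks ties. Color the strategies with $n$ colors so that distinct strategies within distance 66 have different colors. Let $C(a,b)$ depend only on the ordered pair of colors.

Choose a constant $\tau>0$ with $30\tau\le\min\{\delta_1,\theta/10\}$, and below the absolute bound required in Lemma 5. Put $\kappa=\tau/(d\Lambda^2)$, so that $\kappa R\le\tau$, and require $\|C\|\le\kappa/200$. Our reference game $U^0$ is

$$U^0_1=P+\tau B,\qquad U^0_2=P-\tau B,\qquad\text{where}\quad P=-L-\kappa R+C.$$

Lemma 4 and (C3) apply to all games within $\kappa/200$ of $U^0$.

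It remains to specify $C$. On the covering graph, where layers are integers, put

$$Q(a,b)=P(a,b)+\tau(j_a+j_b).$$

If $|j_a-j_b|\le12$, then $U^0_1=Q-2\tau j_b$ and $U^0_2=Q-2\tau j_a$. So on strategies that lie close together, $U^0$ and the common-interest game $Q$ give each player the same payoff differences.

A *local game* is the restriction of $Q$ to a ball of radius 33 in the covering graph. The vertices of such a ball represent distinct strategies with distinct colors. Up to relabeling and an additive constant, and before $C$ is added, all local games come from a finite list of colored matrices which does not depend on $N$. By Lemma 1(a), we can therefore choose the $n^2$ numbers defining $C$ once, for all $N$, so that in each local game the rest points are regular and have distinct values. Let the constant $\gamma>0$ be a lower bound for the gaps between these values within a local game.

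PROPOSITION 2: *In every game within $\kappa/200$ of $U^0$, the only Nash equilibrium is $(o,o)$. It is strict, and it gives each player more than any other pure strategy pair.*

PROOF: The second sentence is immediate. Suppose $(x,y)$ is another equilibrium. Then both players use ordinary strategies, and in this proof "used" refers to those only. Comparing a used strategy $a$ with $o$ gives

$$W(a,y)-(1-\theta)y_o\le\theta-(1+\theta)y_o+54\tau,$$

so $W(a,y)\le2\theta$. The same holds for player 2. Every used strategy is thus adjacent to a share of at least $0.98$ of the opposing population, and $x_o,y_o\le0.02$. As in (C2), all used strategies lie in layers $j,\dots,j+3$, where layer $j$ contains a used strategy $a=(j,p)$. This strategy may belong to either player.

We claim that some $a'$ in layer $j+2$ is adjacent to every used neighbor of $a$. These neighbors lie in layer $j+1$. For $j=49$ or $50$, take $a'=(j+2,F(p))$ and apply (4) and (5). For $j\notin\{49,50,51\}$, take $a'=(j+2,p)$. The latter choice also works for $j=51$, provided that all used positions are within 1 of one another, as we now show.

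Let $j=51$. Suppose that in some coordinate the largest and smallest used values, $p^+$ and $p^-$, differ by at least 2. Take a used strategy at $p^+$ and lower this coordinate by one. The change preserves all its adjacencies to used strategies, and any new adjacency is beneficial. Against a used neighbor at $p^+-u$, it reduces $R$ by $2u-1$. Let $w_u$ be the opposing share on such neighbors. The term $C$ and the perturbation affect the comparison by at most $0.02\kappa$, so equilibrium requires

$$\sum_{u\ge0}w_u(2u-1)\le0.02,\qquad\text{hence}\qquad\sum_{u\ge0}uw_u\le0.51.$$

The opposing population therefore has a share of at least $0.47$ at $p^+$, and at most $0.255+0.02$ at $p^-$. It too uses $p^+$, so these bounds hold for both populations. The mirror argument gives both a share of at least $0.47$ at $p^-$. This contradiction proves the claim.

Now let the owner of $a$ switch to $a'$. Her expected loss $L$ does not rise, and the term $\kappa R$ costs her at most $\tau$. The reward for being ahead rises by $2\tau$ against used strategies and falls by at most $2\tau$ against $o$. Her payoff rises by at least $1.92\tau-\tau-0.02\kappa>0$, which is impossible in equilibrium. *Q.E.D.*

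### 4.2. *Motion around the Ring*

Define the linear statistics

$$\zeta(x)=\sum_a x_ae^{2\pi i j_a/100},\qquad z(x)=\sum_ax_a\,p_a/N.$$

By (C1) and (C2), $|\zeta|\ge0.9$ on $\Omega$. Along a solution in $\Omega$, let $\varphi(t)$ be a continuous version of $(50/\pi)\arg\zeta$. Define $\psi(t)$ in the same way for population 2. Modulo 100, each of these clocks is within $1/2$ of the interval spanned by the central layers of its population. We choose the versions so that $|\varphi-\psi|\le4$.

Each central strategy has an integer layer within $5/2$ of its population's clock. In this way we regard central strategies as vertices of the covering graph, where (C2) still holds.

The next lemma joins the local games into one function, which grows by $200\tau$ per revolution.

LEMMA 5: *Suppose $\tau$ is below a suitable absolute bound. There is a continuous function $V$ of the state $\sigma\in\Omega$ and its clock value $\varphi$, which increases by $200\tau$ when $\varphi$ increases by 100, with the following properties. In every game $U_i=U_i^0+E_i$ with $\|E_i\|\le\kappa/200$, along every solution in $\Omega$,*

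$$\dot V\ge g/2-E_1(\dot x,y)-E_2(x,\dot y),\tag{7}$$

$$|V-2\tau\varphi|\le2,\qquad V=Q(\sigma^c)+O(m).\tag{8}$$

PROOF: See Appendix.

The following proposition is the core of the argument. Its point is that $D$ does not depend on the grid size.

PROPOSITION 3: *There is a constant $D$, and for each $N$ a number $\delta\in(0,\kappa/200]$, such that in every game within $\delta$ of $U^0$, every interior solution starting in $\Omega_0$ has the following properties.*

(a) *If $s\le t$, then $\varphi(t)\ge\varphi(s)-D$.*

(b) *If $|\varphi(t)-\varphi(s)|\le102$, then the central strategies at times $s$ and $t$ are within distance $D$ of each other in the covering graph.*

(c) *$\varphi(t)\to\infty$.*

(d) *$x_o(t)\to0$ and $y_o(t)\to0$.*

PROOF: We reduce $\delta$ finitely many times, in ways that may depend on $N$ but not on the dynamics or the solution. By (7) and Lemma 3(a),

$$V(t)-V(s)\ge G(s,t)/4-22\delta\tag{9}$$

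whenever $|\sigma-\sigma^*|\le Km$ on $[s,t]$, with $K\ge1$ and $800\,\delta K^2\le1$.

There is a constant $\mu\in(0,1]$ with the following property. If $\delta\le\mu$ and $m(\sigma)\le\mu$, then $V$ is within $\gamma/8$ of the value of a rest point of $Q$ supported on the strategies central at $\sigma$. Indeed, (6) shows that $\sigma^c$ has dispersion $O(\mu)$ in the restriction of $Q$ to these strategies. There are finitely many such restrictions, up to relabeling and additive constants, so the property follows from compactness and (8). Define the constant

$$\rho=\min\{\gamma/10,\ \mu^2/10^4\}.$$

*Step 1: $V$ never falls by more than $\rho$.* By (C3), the rest points of $U^0$ in $\Omega$ are supported on central strategies. They are therefore rest points of local games, and they are finite in number. Choose a $200\tau$-periodic family of closed intervals of positive length, finitely many per period, that avoids the values of $V$ at these rest points. Do so in such a way that every interval of length $\rho$ contains a member of the family.

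The states of $\Omega$ at which $V$ lies in one of these intervals form a compact set without rest points of $U^0$. So $m$ has a positive lower bound there, uniformly for small $\delta$. By (9), for small $\delta$ no solution crosses one of the intervals downwards. Hence

$$V(t)\ge V(s)-\rho\qquad\text{for all }s\le t.\tag{10}$$

Together with (8), this proves (a).

*Step 2: travel raises $V$.* Fix a time $s$ and a strategy $v$ of player 1 that is central at $s$. Let $\ell(t)$ be the average distance in the covering graph from $v$ to the central strategies $a$ of player 1, with weights proportional to $1/2-W(a,y(t))$. Then $\ell$ is continuous and $\ell(s)\le2$. By (C2), the distance from $v$ to any central strategy of either player is within 3 of $\ell(t)$.

An *excursion* runs from $s$ until $\ell$ first equals 30. During it, all central strategies lie in the ball of radius 33 about $v$. We claim that a completed excursion raises $V$ by at least $3\rho$.

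Let $J_1$ be the part of the excursion before $\ell$ first equals 10. Let $J_2$ be the part after $\ell$ last equals 20. At the two ends of either interval, the sets of central strategies are disjoint. By (C1), each population moves by at least 1 over each interval.

Suppose $m\ge\mu$ throughout one of the intervals. By Lemma 3(b) and (9), $V$ rises on it by at least $\mu^2/1600-22\delta$. For small $\delta$ this is at least $5\rho$.

Otherwise each interval contains a time with $m<\mu$. At these two times, $V$ is within $\gamma/8$ of the values of two rest points of the local game about $v$. One is supported at distance at most 13 from $v$ and the other at distance at least 17, so they are distinct. The two values of $V$ thus differ by at least $3\gamma/4\ge5\rho$. By (10), the later value is the larger.

In both cases $V$ rises by at least $5\rho$ on a subinterval. It loses at most $\rho$ before that subinterval and at most $\rho$ after it, which proves the claim.

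Now divide any interval $[s,t]$ into successive excursions, the last of which may be incomplete. At most $(V(t)-V(s)+\rho)/(3\rho)$ of them are completed. Under the hypothesis of (b), this number is bounded by a constant, by (8). Each excursion stays within distance 33 of its initial vertex, and (b) follows.

*Step 3: the motion does not stall.* Each rest point of $U^0$ in $\Omega$ is regular in a local game centered in its support. Strategies outside that local game earn strictly less than the average, so the rest point is regular in $U^0$ as well. Surround these rest points by disjoint relative neighborhoods in $\Omega$. Make each so small that Lemma 1(b) applies on it, the support of the rest point remains central, and $V$ stays within $\gamma/8$ of its value at the rest point. Outside these neighborhoods, $m$ has a positive lower bound on $\Omega$, uniformly for small $\delta$.

Suppose (c) fails. By (8) and (10), $V$ is bounded and eventually stays in an interval of length $2\rho$. By Step 2, the central strategies eventually stay in one ball of radius 33. From then on the solution visits at most one of the neighborhoods. For two of them would yield rest points of one local game whose values differ by at most $2\rho+\gamma/4<\gamma$.

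Consequently $|\sigma-\sigma^*|\le Km$ at all late times, for a fixed $\sigma^*$ and a number $K$ determined by $U^0$. On the neighborhood visited, if there is one, this is Lemma 1(b). Elsewhere it follows from the lower bound on $m$. For small $\delta$, (9) now shows that the total gain is finite. As $g$ is uniformly continuous in time, $g\to0$. Since $g$ vanishes only at rest points, $m\to0$, and so $\sigma(t)\to\sigma^*$. The limit is a Nash equilibrium in $\Omega$, contrary to Proposition 2. This proves (c).

*Step 4: extinction.* At any time $s$, a most popular strategy $a$ of player 1 has share at least $1/(2n)$. As long as its share is at least $1/(4n)$, we have $W(a,y)\le4n\lambda\le\theta/10$. By (C3) it then earns more than $o$, so $x_o/x_a$ decreases.

By (c), $a$ eventually becomes noncentral, so there is a first time after $s$ at which its share has halved. By then $x_o$ has at least halved, and meanwhile it has not exceeded $2n\,x_o(s)$. Repeat the argument from that time. The halving times do not accumulate, because growth rates are bounded. Hence $x_o\to0$, and likewise $y_o\to0$. *Q.E.D.*

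Say that time $t$ belongs to *round* $k\in\mathbb Z$ if $|\varphi(t)-100k|\le1$, and write $z(t)=z(x(t))$.

PROPOSITION 4: *For all sufficiently large $N$, the solutions in Proposition 3 satisfy the following. If $s$ and $t$ belong to the same round, then $\|z(t)-z(s)\|\le\eta$. If $s$ belongs to round $k$ and $t$ to round $k+1$, then $\|z(t)-f(z(s))\|\le\eta$.*

PROOF: Let $p$ and $p'$ be the positions of central strategies of player 1 at times $s$ and $t$. These strategies are joined by a path of length at most $D$ in the covering graph. Push each vertex of the path forward to the highest layer on the path, applying $F$ to its position at each passage from layer 50 to layer 51, modulo 100. By (4) and (5), consecutive vertices have images within $\Lambda^{D+1}$ of each other.

Now apply the second inequality in (4), at most $D$ times, to the images of the endpoints. This gives $\|p'-p\|=O(1)$ in the first case and $\|p'-F(p)\|=O(1)$ in the second.

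During a round, (C1), (C2), and (5) place $z$ within $2\lambda+2/N$ of $p_a/N$, for every central strategy $a$ of player 1. Both errors in the statement are therefore at most $4\Lambda\lambda+O(1/N)$, and $4\Lambda\lambda<\eta/2$. *Q.E.D.*

## 5. ROBUST PREDICTIONS

We now drop the restrictions on $f$ and show that all of its orbits occur.

THEOREM 1: *Let $f:[0,1]^d\to[0,1]^d$ be continuous, and let $\eta>0$. There exist finite strategy sets for two players, a nonempty open set $\mathcal G$ of games on them, a nonempty open set $\mathcal O$ of interior states, and linear statistics $z:\Delta_1\to[0,1]^d$ and $\zeta:\Delta_1\to\mathbb C$, with the following properties.*

*Each game in $\mathcal G$ has exactly one Nash equilibrium. It is strict and gives both players more than any other pure strategy pair. Moreover, for every game in $\mathcal G$ and every monotonic selection dynamics:*

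(a) *Along every solution starting in $\mathcal O$, the shares of the two equilibrium strategies tend to zero. The statistic $\zeta$ never vanishes, and its continuous argument $2\pi\Theta(t)$ tends to $+\infty$.*

(b) *Along every such solution, if $\Theta(s)=k$ and $\Theta(t)=k+1$ for an integer $k$, then*

$$\|z(t)-f(z(s))\|<\eta.$$

(c) *For every orbit $z_0,\ z_1=f(z_0),\ z_2=f(z_1),\dots$ there is a solution starting in $\mathcal O$, with $\Theta(0)=0$, such that*

$$\|z(t)-z_k\|<\eta\qquad\text{whenever }\Theta(t)=k,\quad k=0,1,2,\dots$$

PROOF: *Step 1: an expanding approximation.* Partition $[0,1]^d$ into equal closed cubes, called cells, of side at most $\eta/4$, on each of which $f$ varies by at most $\eta/4$. For every pair of cells $v,w$ with $f(v)\cap w\ne\varnothing$, choose a closed cube $I_{vw}$ in the interior of $v$. Take these small cubes pairwise disjoint, and smaller than the cells by a common factor $A\ge2$. Let $\tilde f$ map $I_{vw}$ onto $w$ by a map of the form $u\mapsto Au+\text{const}$. On the small cubes, $\|\tilde f-f\|\le\eta/2$.

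Extend $\tilde f$ to a Lipschitz map of $[0,1]^d$ into itself with $\|\tilde f-f\|\le3\eta/4$. To do so, take a Lipschitz map $f_1$ within $\eta/8$ of $f$, and extend each coordinate of $\tilde f-f_1$ to a Lipschitz function bounded by $5\eta/8$. Then add $f_1$ and truncate each coordinate to $[0,1]$.

Given an orbit $(z_k)$ of $f$, choose cells $v_k\ni z_k$. By nested compactness, $\tilde f$ has an orbit $(c_k)$ with $c_k\in I_{v_kv_{k+1}}$ for all $k$. Each $c_{k+1}$ lies in a small cube, and the small cubes have a positive distance from the boundaries of the cells. Hence there is an $\alpha\in(0,\eta/8]$, independent of the orbit, such that the $\alpha$-ball about $c_k$ lies in $I_{v_kv_{k+1}}$. Thus

$$\tilde f(c_k+u)=c_{k+1}+Au\qquad\text{for }\|u\|\le\alpha.\tag{11}$$

*Step 2: the games.* Choose $\varepsilon\in(0,1)$ with $(3+\operatorname{Lip}\tilde f)\,\varepsilon\le\alpha/2$. In the manner of Hénon (1976), define

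$$\hat f(u,w)=\big((1-\varepsilon)\tilde f(u)+\varepsilon w,\ u\big)$$

on $[0,1]^{2d}$. This map is injective and Lipschitz, with a Lipschitz inverse. Apply Section 4 to $\hat f$, with tolerance $\varepsilon$ and with $N$ as in Proposition 4.

Let $\mathcal G$ consist of the games at distance less than $\delta$ from $U^0$, and let $\mathcal O$ consist of the interior states in $\Omega_0$. Put $\Theta=\varphi/100$, and let $z$ now denote the first $d$ coordinates of the mean position. Propositions 2 and 3 give the statement on equilibrium and part (a). For times $s,t$ in consecutive rounds, Proposition 4 gives

$$\|z(t)-\tilde f(z(s))\|\le2\varepsilon.\tag{12}$$

Since $2\varepsilon+3\eta/4<\eta$, part (b) follows.

*Step 3: continuous readings.* Fix a game in $\mathcal G$ and a dynamics. For $q\in[0,1]^d$, take the distribution on the grid obtained from $N(q,0)$ by rounding its coordinates independently up or down, preserving their means. Give population 1 this distribution in layer 0, and population 2 the same distribution in layer 1. Then $W=0$.

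Mix each population with a small fixed weight of the uniform distribution on its strategies. This yields a continuous family of states $\sigma^q\in\mathcal O$ with $\|z-q\|\le\varepsilon$ and with $\zeta$ real and positive. Start the clock at 0.

Along the solution from $\sigma^q$, let $Z_k(q)$ be the time average of $z(t)$ over $t\ge0$ with weight

$$\max\{0,\ 1-|\varphi(t)-100k|\},\qquad k=0,1,\dots$$

By Proposition 3(c), the total weight is positive and finite. For a given $q$, the clock exceeds $100k+D+1$ at some time, and it does so at that time for all nearby $q$. By Proposition 3(a), the weight vanishes afterwards. Continuous dependence on initial states therefore makes $Z_k$ continuous.

By Proposition 4, $Z_k$ is within $\varepsilon$ of $z(t)$ at every time in round $k$. In view of (12), the continuous functions

$$e_{-1}(q)=Z_0(q)-q,\qquad e_k(q)=Z_{k+1}(q)-\tilde f(Z_k(q))\quad(k\ge0)$$

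are all bounded in norm by $\alpha/2$.

*Step 4: choosing the initial state.* We use the usual series for shadowing under an expanding map (cf. Franks (1970)). The map

$$T(q)=c_0-e_{-1}(q)-\sum_{j\ge0}A^{-j-1}e_j(q)$$

is continuous and sends the closed $\alpha$-ball about $c_0$ into itself. By Brouwer's theorem it has a fixed point $q$. We claim that

$$Z_k(q)-c_k=-\sum_{j\ge k}A^{k-j-1}e_j(q)\qquad\text{for all }k\ge0.$$

For $k=0$ this is the fixed point equation. The right side has norm at most $\alpha/2$. So if the claim holds for $k$, then (11) gives

$$Z_{k+1}-c_{k+1}=A(Z_k-c_k)+e_k,$$

which is the claim for $k+1$. Throughout round $k$, the solution from $\sigma^q$ therefore satisfies

$$\|z(t)-z_k\|\le\varepsilon+\alpha/2+\eta/4<\eta.$$

This proves (c). *Q.E.D.*

REMARK 1: The sets $\mathcal G$ and $\mathcal O$ and the two statistics are the same for all dynamics. The duration of a revolution, and the initial state in (c), depend on the game and the dynamics. The theorem does not say which orbits of $f$ are followed from typical initial states.

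REMARK 2: There is no conflict with the instability of interior sets in Ritzberger and Weibull (1995, Propositions 5 and 6). The set $\Omega$ meets the boundary of $\Delta$, and solutions may approach that boundary.

A strict equilibrium attracts a neighborhood of itself, so $\mathcal O$ cannot have full measure. It can come arbitrarily close if the statistics are allowed to be weighted averages. The proof uses a projective change of variables familiar from the replicator dynamics (Hofbauer and Sigmund (1998)).

COROLLARY 1: *In Theorem 1, the set $\mathcal O$ can be made to contain a fraction at least $1-\eta$ of $\Delta$ in Lebesgue measure, provided that $z$ and $\zeta$ may be ratios of linear functions and the claim of Pareto dominance is dropped.*

PROOF: Given positive weights $w_a$ and $w_b$, put $\hat x_a=w_ax_a/\sum_{a'}w_{a'}x_{a'}$, and define $\hat y$ likewise. Let

$$\hat U_1(a,b)=U_1(a,b)/w_b,\qquad\hat U_2(a,b)=U_2(a,b)/w_a.$$

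Each player ranks her strategies at $\hat\sigma$ in $\hat U$ as she does at $\sigma$ in $U$. Within a population, all growth rates change by a common term. The diffeomorphism $\sigma\mapsto\hat\sigma$ thus matches the equilibria, the strict equilibria, and the monotonic selection dynamics of the two games. The image of $\mathcal G$ is open.

Give weight $\epsilon$ to two adjacent strategies and weight 1 to all others. As $\epsilon\to0$, the preimage of any interior state tends to this adjacent pair, and so eventually lies in $\mathcal O$. The relative measure of the image of $\mathcal O$ therefore tends to 1. *Q.E.D.*

## 6. EXAMPLES

EXAMPLE 1: Robust failure to approach equilibrium already occurs in games of the type studied by Shapley (1964). Let both players have strategies $1,2,3$, counted modulo 3. A player gets $-1$ for matching her opponent, $\epsilon>0$ for being one step ahead, and 0 for being one step behind. In the unique equilibrium both players randomize uniformly, so $\sum_ax_ay_a=1/3$.

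For $\epsilon=0$ this is the common-interest game with value $-\sum_ax_ay_a$. Its rest points have the values $0$, $-1/3$, $-1/2$, and $-1$, so Proposition 1 applies to the interval $[-1/4,-1/8]$. Fix one sufficiently small $\epsilon$. In this game and all games near it, and under every monotonic selection dynamics, a solution that starts with $\sum_ax_ay_a\le1/8$ keeps this sum below $1/4$ forever. It therefore stays away from equilibrium.

EXAMPLE 2: Let $f(u)=3u$ on $[0,1/3]$, $f(u)=2-3u$ on $[1/3,2/3]$, and $f(u)=3u-2$ on $[2/3,1]$. Every infinite sequence of visits to the two outer intervals is realized by an orbit of $f$. Apply Theorem 1 with $\eta=1/6$, and let an observer record once per revolution whether $z$ is below or above $1/2$. In every game in $\mathcal G$, under every monotonic selection dynamics, every infinite binary sequence is the record of some interior solution. No finite part of the record determines its next entry, even for an observer who knows the game and the dynamics exactly.

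## 7. DIRECTIONS FOR FURTHER RESEARCH

The proof depends on the ordering of all growth rates, through Lemma 2. It does not cover all sign-preserving dynamics, and it concerns two populations rather than one. Does Theorem 1 extend in either direction? Our constants come from compactness arguments, and we have no useful bound on the size of the games. How many strategies are needed before chaos can be forced on every monotonic dynamics? Finally, closure under better replies identifies stable faces directly from the payoffs. Theorem 1 shows how varied robust behavior can be in general, so it would be valuable to know for which economically natural classes of games such a finite test captures all of it.

## APPENDIX

PROOF OF LEMMA 1: (a) For almost every $M$, each submatrix with $k+1$ rows and $k$ columns becomes nonsingular when a column of ones is appended, and the same holds for the transpose. Against a mixed strategy with $k$ points in its support, at most $k$ pure strategies can then earn a common payoff. At a rest point, therefore, the two supports have equal size and no unused strategy earns the average.

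A second solution of one player's indifference equations would generate a line of solutions. This line would contain a mixed strategy with smaller support, which is impossible. So all rest points are regular, and there is at most one for each pair of supports.

By Cramer's rule, the value of the rest point with given supports is a rational function of $M$. By the indifference equations, its derivative with respect to $M(a,b)$ is $x_ay_b$. Distinct rest points have distinct gradients, so their values coincide only on a null set of matrices.

(b) Consider the affine map on the affine hull of $\Delta$ with two kinds of components: the shares of the unused strategies and, for each player, the payoff differences between one fixed used strategy and her other used strategies. The number of components is the dimension of $\Delta$. By regularity the map has a unique zero, so it is invertible.

For nearby games the map remains invertible, with a uniformly bounded inverse. Its zero $\sigma^*$ is a nearby rest point with the same supports. On a small fixed neighborhood, the shares of used strategies are bounded away from zero, and the payoffs of unused strategies are bounded away from the average. Every component of the map is therefore at most a fixed multiple of $m(\sigma)$ in absolute value. *Q.E.D.*

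PROOF OF LEMMA 5: Fix a smooth 100-periodic function $\omega$ with values in $[0,1]$, equal to 1 on $[-3,3]$ and to 0 on $[4,96]$. For all strategies $a,b$, including $o$, put

$$\alpha_a=\varphi+h(j_a-\varphi),\qquad\beta_b=\psi+h(j_b-\psi),$$

$$\Phi(a,b)=\alpha_a+\beta_b+\big[\omega(j_a-\varphi)-\omega(j_b-\psi)\big]\big[B(a,b)-\alpha_a+\beta_b\big].$$

Define $H=\Phi(x,y)$ and $V=P(x,y)+\tau H$. Adding 100 to both clocks adds 200 to $H$.

If $a$ is central, then $\omega(j_a-\varphi)=1$ and $\alpha_a$ is the integer layer of $a$. If also $\omega(j_b-\psi)\ne0$, then $\beta_b$ is an integer representative of $j_b$ and $|\alpha_a-\beta_b|\le11$. In that case the last bracket vanishes. In either case

$$\Phi(a,b)=B(a,b)+2\beta_b\qquad\text{for central }a\text{ and all }b,$$

and this identity persists under small changes of $\varphi$. Symmetrically, $\Phi(a,b)=-B(a,b)+2\alpha_a$ for central $b$ and all $a$.

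Since $|\varphi-\psi|\le4$, the difference $\Phi(a,b)-B(a,b)-2\beta_b$ and its derivative in $\varphi$ are bounded by absolute constants. Both vanish for central $a$. Also $|\dot\varphi|\le20|\dot x|$ and $\sum_a\dot x_a=0$. Let $X$ be the set of noncentral strategies of player 1. The terms of $\dot H$ that contain $\dot x$ or $\dot\varphi$ therefore add up to $B(\dot x,y)$, with an error of at most an absolute constant times

$$\sum_{a\in X}|\dot x_a|+|\dot x|\sum_{a\in X}x_a.$$

By (C3) and Lemma 2(b), this expression is at most $20g_1/\theta$. The same reasoning applies to player 2. Hence, for an absolute constant $C_0$,

$$|\dot H-B(\dot x,y)+B(x,\dot y)|\le C_0\,g.$$

On the other hand,

$$g=\frac{d}{dt}P(x,y)+\tau\big[B(\dot x,y)-B(x,\dot y)\big]+E_1(\dot x,y)+E_2(x,\dot y).$$

So (7) holds when $\tau C_0\le1/2$.

The entries of $\Phi$ differ from $2\varphi$ by at most an absolute constant, and $\|P\|\le1+2\tau$. This gives the first part of (8) for small $\tau$. If $a$ and $b$ are both central, then $\Phi(a,b)$ is the sum of their integer layers, so $P+\tau\Phi=Q$ on such pairs. The second part of (8) now follows from (6). *Q.E.D.*
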